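\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\sys}{\mathfrak{S}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Add}{\mathsf{Add}}
\newcommand{\Quad}{\mathsf{Quad}}

\begin{document}
\title{Checking Regular Probabilistic Bisimulations\\ without Bounded Branching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regular bisimulation is a finite proof of equivalence for infinitely many configurations of a probabilistic system. Hong, Lin, R\"ummer, and Majumdar showed that such proofs can be checked on regular weighted transition systems of bounded branching. We remove the branching assumption. Checking a given regular relation is decidable whenever each configuration has finite total outgoing weight under each action. This covers all regular Markov chains and Markov decision processes, even with infinite branching, irrational weights, and an arbitrary regular encoding of addition. For a fixed weight encoding and deterministic input automata, the check takes polynomial time. For rational weights, the problem remains decidable when total weights may be infinite. The key step shows that every regular encoding of the weights can be evaluated by a weighted automaton.
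\end{abstract}

\section{Introduction}
Bisimulation is a standard way to prove that two probabilistic systems cannot be told apart by observation \cite{LS91}. In security applications, it shows that a protocol behaves identically on different secrets. In the analysis of randomized algorithms, it can show that different outcomes are equally likely.

Bisimilarity is decidable for finite systems \cite{Baier96} and for some infinite ones, such as probabilistic pushdown automata \cite{FJKW18}. It is undecidable for parameterized systems in general. Hong, Lin, R\"ummer, and Majumdar \cite{HLRM25,HLMR19} therefore separate finding a proof from checking it. They describe both the system and a candidate relation by finite automata. Their main theorem \cite[Theorem~4]{HLRM25} states that it is decidable whether the candidate is a bisimulation. The theorem assumes \emph{bounded branching}, because its first-order proof rule spends one variable on each successor of a configuration. The bound is obtained from the \emph{minimal deviation assumption}, under which all transition probabilities are multiples of one positive number.

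Simple protocols violate both assumptions. Suppose that $n$ dining cryptographers \cite{Chaum88} toss their coins simultaneously. This step has $2^n$ outcomes of probability $2^{-n}$ each. It is easy to describe by an automaton, but no branching bound holds for all $n$. Drawing a geometrically distributed delay even gives a single configuration infinitely many successors.

In this paper, we check regular bisimulations without listing successors. The mass that a configuration sends to an equivalence class is computed by a weighted automaton, and the bisimulation condition becomes an equivalence between two such automata. There are two obstacles. A regular presentation only supplies an automaton for adding the \emph{names} of weights, and does not say which numbers these names denote. Moreover, the masses are infinite series, whose values need not have names at all.

\emph{Contributions.}
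Call a system \emph{summable} if each configuration has finite total outgoing weight under each action. All Markov chains, Markov decision processes, and finitely branching systems are summable. Our main result, Theorem~\ref{thm:main}, has three parts.

Firstly, it is decidable whether a regular relation is a bisimulation on a summable regular system. Nothing is assumed about the branching or about the regular encoding of the weights.

Secondly, for each fixed weight encoding, this check takes polynomial time in the size of deterministic automata for the system and the relation. If an equivalence relation fails the check, we obtain a counterexample of polynomial length.

Thirdly, for rational weights, decidability holds even without summability.

We also extend the check to summable systems whose weights are quotients of rational weighted automata, which allows probabilities such as $1/n$. Finally, we prove three limitations. No single first-order sentence characterizes bisimulation for all branching bounds. If divergent sums and irrational weights are both allowed, the automata no longer determine the answer. And checking \emph{approximate} bisimulations is undecidable under unbounded branching.

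\section{Preliminaries}
\subsection{Weighted transition system}
We use the model of \cite{HLRM25}, without its branching restriction. A \emph{weighted transition system (WTS)} $\sys=\langle S,P,A,\delta,+\rangle$ has countable sets $S$ of configurations and $A$ of actions, a countable set $P\subseteq\Real_{\ge0}$ of weights closed under addition, and a function $\delta:S\times A\times S\to P$. We assume $0\in P$, adjoining it if necessary. For $X\subseteq S$, put
\[
\delta(s,a,X):=\sum_{t\in X}\delta(s,a,t)\in[0,\infty].
\]
We call $t$ an \emph{$a$-successor} of $s$ if $\delta(s,a,t)>0$. The WTS is \emph{finitely branching} if each $s$ has finitely many $a$-successors for each $a$, and \emph{bounded branching} if these numbers have a common bound. It is \emph{summable} if $\delta(s,a,S)<\infty$ for all $s,a$.

A WTS is a \emph{Markov decision process (MDP)} if some positive $q\in P$ satisfies $\delta(s,a,S)\in\{0,q\}$ for all $s,a$. It is a \emph{Markov chain} if $\sum_a\delta(s,a,S)=q$ for all $s$. In either case the probabilities are the weights divided by $q$.

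\subsection{Bisimulation equivalence}
An equivalence relation $R$ on $S$ is a \emph{bisimulation} if
\begin{equation}\label{eq:bisim}
\delta(s,a,[t])=\delta(s',a,[t])
\end{equation}
for all $(s,s')\in R$, $a\in A$, and $t\in S$. Here $[t]$ is the $R$-class of $t$, and the equality is read in $[0,\infty]$. Such a tuple $(s,s',a,t)$ for which \eqref{eq:bisim} fails is a \emph{violation}. Two configurations are \emph{bisimilar} if some bisimulation relates them.

\subsection{Regular relations}
Let $\Sigma$ be a finite alphabet and $\#\notin\Sigma$ a blank. Let $\Gamma_k$ be $(\Sigma\cup\{\#\})^k$ without the all-blank letter. The \emph{convolution} of $k$ words is the word over $\Gamma_k$ obtained by writing them on parallel tracks and padding the shorter ones with blanks on the right. We identify a tuple with its convolution. A relation is \emph{regular} if its convolutions form a regular language.

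\begin{proposition}[see \cite{BG04}]\label{prop:fo}
Every relation that is first-order definable from regular relations is effectively regular. First-order sentences over regular relations are decidable.
\end{proposition}

A WTS is \emph{regular} if $S$ and $A$ are regular languages and there is a bijection $\nu:L\to P$ from a regular language $L$ of \emph{names} such that the relations
\begin{align*}
\Add&:=\{(x,y,z)\in L^3:\nu(x)+\nu(y)=\nu(z)\},\\
\Delta&:=\{(s,a,t,p):p\in L,\ \delta(s,a,t)=\nu(p)\}
\end{align*}
are regular. We call $(L,\Add)$ the \emph{weight encoding}. An algorithm receives deterministic finite automata (DFAs) for $S,A,L,\Add,\Delta$. It does not receive $\nu$. We set $\nu(w):=0$ for $w\notin L$.

If the DFA for $\Add$ has $c$ states, then
\begin{equation}\label{eq:pump}
(x,y,z)\in\Add\ \Longrightarrow\ |z|\le\max(|x|,|y|)+c,
\end{equation}
since otherwise pumping would give the sum a second name.

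\subsection{Linear representations}
We extend each function $f:(\Sigma^*)^k\to\Real$ by zero to the words of $\Gamma_k^*$ that are not convolutions. A \emph{linear representation} (or weighted automaton) of dimension $d$ for $f$ consists of a row $\alpha\in\Rat^{d}$, a monoid morphism $M:\Gamma_k^*\to\Rat^{d\times d}$, and a column $\eta\in\Real^d$ such that
\[
f(x)=\alpha M(x)\eta\qquad\text{for all }x\in\Gamma_k^*.
\]
The entries of $\eta$ are stored as rational linear combinations of named weights. If they are explicit rational numbers instead, we call the representation \emph{rational}. We write $\mathbf 1_G$ for the indicator function of a relation $G$.

The following facts are classical \cite{Sch61,Tzeng92,BR11}. We include the proof because our final vectors are symbolic.

\begin{lemma}\label{lem:basic}
Let $f$ and $g$ have representations of dimensions $d$ and $d'$. For fixed arities, the following take polynomial time.
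\begin{enumerate}
\item[(a)] Given an $r$-state DFA for $G(\bar x)$ and a subtuple $\bar y$ of $\bar x$, compute a representation of $\mathbf 1_G(\bar x)f(\bar y)$ of dimension $rd$.
\item[(b)] Compute representations of $f\pm g$ of dimension $d+d'$. If both representations are rational, compute one of $fg$ of dimension $dd'$.
\item[(c)] Decide whether $f=0$, and otherwise find $x$ with $|x|<d$ and $f(x)\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), view the DFA as a representation with entries $0$ and $1$. Take its Kronecker product with the representation of $f$, which reads the tracks $\bar y$ and applies the identity matrix when they are all blank. For (b), use direct sums and Kronecker products.

For (c), the spaces $\operatorname{span}\{\alpha M(x):|x|\le j\}$ grow strictly with $j$ until they stabilize. Breadth-first search with Gaussian elimination thus finds at most $d$ words of length less than $d$ whose vectors span all $\alpha M(x)$. It suffices to test $f$ on these words. Each test asks whether a rational combination of named weights is zero. Clear denominators, move negative terms to the other side, and compute the names of both sides by doubling and adding. This takes polynomially many additions. Each is a path search in the DFA for $\Add$, and all names have polynomial length by \eqref{eq:pump}. Finally, compare the two names.
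\end{proof}

\section{Bisimulation under arbitrary branching}
We first sum functions that already have a linear representation. We then construct a representation of $\nu$ for every weight encoding, and show how to detect divergent sums. The main theorem combines these three steps.

\subsection{Summing over successors}
For familiar weight encodings, a linear representation can be written down directly.

\begin{example}\label{ex:dyadic}
Encode a nonnegative dyadic rational by the word whose letter at position $j\ge0$ is the pair of its binary digits at $2^j$ and $2^{-j-1}$, omitting trailing letters $(0,0)$. An automaton checks addition by guessing the carries. On names, $\nu$ is computed by $\alpha=(1,\frac12,0)$, $\eta=(0,0,1)^{\mathsf T}$, and
\[
M(b,b')=\begin{pmatrix}2&0&b\\0&\frac12&b'\\0&0&1\end{pmatrix}.
\]
Applying Lemma~\ref{lem:basic}(a) with $G=L$ makes the value zero on all other words.
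\end{example}

Summing out a track by adding transition matrices is a standard counting technique \cite{CRS12}. Here the summed tracks can be arbitrarily longer than the remaining ones. This leads to a matrix series $\sum_jB^j$, which may diverge even though all the sums we need converge.

\begin{lemma}\label{lem:sum}
Let $h:(\Sigma^*)^{k+l}\to\Real_{\ge0}$ have a representation $(\alpha,M,\eta)$ of dimension $D$. Suppose that
$g(\bar x):=\sum_{\bar y\in(\Sigma^*)^l}h(\bar x,\bar y)$
is finite for all $\bar x$. Then $g$ has a representation of dimension $D$, computable in polynomial time for fixed $k,l$. It is rational if the given one is.
\end{lemma}
\begin{proof}
Let $\pi$ project each letter onto its first $k$ tracks. Let $\Omega\subseteq\Gamma_{k+l}$ consist of the letters that are blank on these tracks. For $\gamma\in\Gamma_k$, define
\begin{equation}\label{eq:NB}
N(\gamma):=\sum_{\pi(\beta)=\gamma}M(\beta),\qquad B:=\sum_{\beta\in\Omega}M(\beta),
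\end{equation}
and extend $N$ to a morphism. Fix $x\in\Gamma_k^*$ and put
\[
c_j:=\alpha N(x)B^j\eta=\sum_{\pi(z)=x}\ \sum_{z'\in\Omega^j}h(zz')\ \ge0.
\]
If $x$ is the convolution of $\bar x$, then each tuple $(\bar x,\bar y)$ occurs exactly once among the words $zz'$, and the other words contribute zero. If $x$ is not a convolution, all terms vanish. In both cases $g(x)=\sum_jc_j$.

The entries of $(I-\xi B)^{-1}$ lie in $\Rat(\xi)$. Let $B^\circ\in\Rat^{D\times D}$ be the constant coefficient of its Laurent expansion at $\xi=1$. This matrix does not depend on $x$. We claim that
\begin{equation}\label{eq:abel}
g(x)=\alpha N(x)B^\circ\eta.
\end{equation}
Since $g(x)$ is finite, $\sum_jc_j\xi^j$ converges for $|\xi|<1$. Near $0$ it equals the rational function
\[
F(\xi):=\alpha N(x)(I-\xi B)^{-1}\eta,
\]
so the two agree on the open unit disc. By monotone convergence, $F(\xi)\to g(x)$ as $\xi\uparrow1$. Hence $F$ has no pole at $1$, and its constant Laurent coefficient there is $g(x)$. Taking this coefficient is a linear operation, which proves \eqref{eq:abel}.

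Thus $(\alpha,N,B^\circ\eta)$ represents $g$. To obtain $B^\circ$, compute the adjugate and the determinant of $I-\xi B$, expand them in powers of $\xi-1$, and divide. The determinant vanishes at $1$ to order at most $D$, so at most $D+1$ terms of each quotient are needed. This takes polynomial time.
\end{proof}

\subsection{Linearizing arbitrary weight encodings}
An arbitrary encoding comes with no notion of digits or base. Nevertheless, regularity of addition forces it to be linear.

\begin{theorem}\label{thm:linear}
For every regular WTS, $\nu$ has a linear representation. One can compute it from the weight encoding alone.
\end{theorem}

As in Tsankov's work on automatic groups \cite{Tsankov11}, we exploit that weights with short names have few distinct sums. We need the following result of Freiman.

\begin{proposition}[{\cite[Lemma~5.13]{TV06}}]\label{prop:freiman}
If a finite set $X\subseteq\Real^n$ has affine dimension $e$, then $|X+X|\ge(e+1)|X|-e(e+1)/2$.
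\end{proposition}

Since $|X|\ge e+1$, this implies $|X+X|\ge(e/2+1)|X|$.

Let $L_m$ be the set of names of length at most $m$. Call $Y\subseteq L$ \emph{dense} if $\limsup_m|Y\cap L_m|/|L_m|>0$. By Proposition~\ref{prop:fo}, the relation
\[
\Quad:=\{\bar w\in L^4:\nu(w_1)+\nu(w_2)=\nu(w_3)+\nu(w_4)\}
\]
is regular. A \emph{Freiman map} on $Y$ is a function $f:Y\to\Rat$ with $f(w_1)+f(w_2)=f(w_3)+f(w_4)$ for all $\bar w\in\Quad\cap Y^4$.

\begin{lemma}\label{lem:dense}
If $L$ is infinite and $Y\subseteq L$ is dense, then the Freiman maps on $Y$ form a finite-dimensional space over $\Rat$.
\end{lemma}
\begin{proof}
Let the DFAs for $L$ and $\Add$ have $b$ and $c$ states, and let $m\ge b$. For each $w\in L_{m+c}\setminus L_m$, the prefix of length $m-b$ can be completed to a word of $L_m$. Choose one such completion. Words with the same completion share that prefix, so there are at most $(|\Sigma|+1)^{b+c}$ of them. With $K:=1+(|\Sigma|+1)^{b+c}$ and \eqref{eq:pump}, we get
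\[
|\nu(L_m)+\nu(L_m)|\le|L_{m+c}|\le K|L_m|.
\]

Put $Y_m:=Y\cap L_m$, and choose $\theta>0$ such that $|Y_m|\ge\theta|L_m|$ for infinitely many $m$. Constant functions are Freiman maps. Suppose that $1,f_1,\dots,f_k$ are linearly independent Freiman maps. Their restrictions to $Y_m$ are independent for all large $m$. Fix such an $m\ge b$ with $|Y_m|\ge\theta|L_m|$, and let
\[
X:=\{(\nu(y),f_1(y),\dots,f_k(y)):y\in Y_m\}.
\]
Then $|X|=|Y_m|$, and $X$ has affine dimension at least $k$. Because the $f_i$ are Freiman maps, a point of $X+X$ is determined by its first coordinate. Proposition~\ref{prop:freiman} gives
\[
(k/2+1)|X|\le|X+X|\le K|L_m|\le(K/\theta)|X|.
\]
Hence $k\le2K/\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
For $u\in\Sigma^*$, define $\nu_u:\Sigma^*\to\Real$ by $\nu_u(v):=\nu(uv)$. We first show that the functions $\nu_u$ span a finite-dimensional space over $\Rat$. This is clear if $L$ is finite, so assume that $L$ is infinite.

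\emph{Step 1: Finitely many types.}
The names that begin with $u$ may be too sparse for Lemma~\ref{lem:dense}. We therefore pair $u$ with a second prefix of the same length. The finitely many sets $L\cap u'\Sigma^*$ with $|u'|=|u|$ cover all but finitely many names, so one of them is dense. Choose such a $u'$, and write $u_0:=u$ and $u_1:=u'$. The \emph{type} of $u$ consists of the two languages
\[
W_i:=\{v:u_iv\in L\},\qquad i\in\{0,1\},
\]
and the sixteen relations, indexed by $\bar\imath\in\{0,1\}^4$,
\[
T_{\bar\imath}:=\{\bar v:(u_{i_1}v_1,u_{i_2}v_2,u_{i_3}v_3,u_{i_4}v_4)\in\Quad\}.
\]
Since $|u_0|=|u_1|$, the relation $T_{\bar\imath}$ is determined by the state that a DFA for $\Quad$ reaches on $(u_{i_1},\dots,u_{i_4})$. Likewise, $W_i$ is determined by a state of the DFA for $L$. So only finitely many types occur as $u$ ranges over all of $\Sigma^*$.

\emph{Step 2: A finite-dimensional space for each type.}
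For a type $\tau$ that occurs, let $H_\tau$ be the space of pairs $(f_0,f_1)$ of functions $\Sigma^*\to\Rat$ such that $f_i$ vanishes outside $W_i$ and
\[
f_{i_1}(v_1)+f_{i_2}(v_2)=f_{i_3}(v_3)+f_{i_4}(v_4)
\]
for all $\bar\imath$ and all $\bar v\in T_{\bar\imath}$. Fix one word $u$ of type $\tau$. The set $Y:=u_0W_0\cup u_1W_1$ is dense. A pair in $H_\tau$ defines a function $f$ on $Y$ by $f(u_iv):=f_i(v)$. This is well defined even if $u_0=u_1$, since the equations then include $2f_0(v)=2f_1(v)$ for $v\in W_0$. The function $f$ is a Freiman map, and $(f_0,f_1)\mapsto f$ is linear and injective. By Lemma~\ref{lem:dense}, $H_\tau$ has finite dimension.

Let $H$ be the span of the first components of all pairs in all the spaces $H_\tau$. By Step~1, $H$ has finite dimension.

\emph{Step 3: From rational to real values.}
Let $V\subseteq\Real$ be the $\Rat$-span of $P$, and let $\lambda:V\to\Rat$ be $\Rat$-linear. If $u$ is any word of type $\tau$, then $(\lambda\circ\nu_{u_0},\lambda\circ\nu_{u_1})\in H_\tau$. Hence $\lambda\circ\nu_u\in H$ for every $u$.

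Taking $u$ empty shows that $\lambda\mapsto\lambda\circ\nu$ embeds the dual of $V$ into $H$. So $V$ has a finite basis $b_1,\dots,b_r$, with dual basis $\lambda_1,\dots,\lambda_r$. For every $u$,
\[
\nu_u=\sum_{j=1}^r b_j\,(\lambda_j\circ\nu_u)\in b_1H+\dots+b_rH.
\]
The space on the right has finite dimension, as required.

\emph{Step 4: Computing the representation.}
Choose words $w_1,\dots,w_d$, with $w_1$ empty, such that the $\nu_{w_i}$ span all $\nu_u$. Then for each $\sigma\in\Sigma$ there is a rational matrix $M(\sigma)$ such that, for all $i$,
\begin{equation}\label{eq:cert}
\forall v.\quad\nu(w_i\sigma v)=\sum_{j=1}^dM(\sigma)_{ij}\,\nu(w_jv).
\end{equation}
For any words and matrices satisfying \eqref{eq:cert} with $w_1$ empty, induction on $|v|$ gives
\[
\nu(v)=(1,0,\dots,0)\,M(v)\,(\nu(w_1),\dots,\nu(w_d))^{\mathsf T}.
\]

For a fixed word $w$, the function sending $v$ to the name of $\nu(wv)$ has a regular graph: it returns $wv$ if $wv\in L$, and the name of $0$ otherwise. After clearing denominators and moving negative terms to the other side, \eqref{eq:cert} is thus a first-order sentence over $\Add$ and other regular relations. By Proposition~\ref{prop:fo}, we can decide it. We enumerate lists of words and rational matrices until all sentences \eqref{eq:cert} hold. We have shown that this search terminates.
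\end{proof}

\subsection{Detecting divergent sums}
The uniformity rule of \cite{HLRM25} asks for a bisimulation on the \emph{reverse} of a Markov chain. The reverse of an infinite chain need not be summable. For rational weights, we can isolate the divergent sums.

\begin{lemma}\label{lem:div}
Suppose that $P\subseteq\Rat$. Let $G(\bar x,\bar y)$ be a regular relation, let $p$ be the last variable of $\bar y$, and put $h(\bar x,\bar y):=\mathbf 1_G(\bar x,\bar y)\nu(p)$. Then the set of $\bar x$ with $\sum_{\bar y}h(\bar x,\bar y)=\infty$ is effectively regular.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:linear} and Lemma~\ref{lem:basic}(a), we can compute a representation $(\alpha,M,\eta)$ of $h$, say of dimension $D$. Define $\pi,\Omega,B$ as in the proof of Lemma~\ref{lem:sum}. For $z\in\Gamma_{k+l}^*$, put
\[
c_j(z):=\sum_{z'\in\Omega^j}h(zz')=\alpha M(z)B^j\eta\in\Rat_{\ge0}.
\]
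Each $x\in\Gamma_k^*$ has finitely many preimages $z$ under $\pi$. The sum at $x$ diverges exactly when $\sum_jc_j(z)$ diverges for one of them. It therefore suffices to show that the set of $z$ for which this series converges is effectively regular.

Let polynomials in $X$ act on sequences, with $X$ acting as the shift. The characteristic polynomial $\chi$ of $B$ annihilates $c(z):=(c_j(z))_j$. The minimal annihilating polynomial $\mu$ of $c(z)$ divides $\chi$, and it has rational coefficients because the sequence is rational.

The series converges if and only if all roots of $\mu$ lie in the open unit disc. Indeed, if they do, its terms decay exponentially. Conversely, let $\zeta$ be a root. Applying $\mu/(X-\zeta)$ to $c(z)$ gives a sequence $(\kappa\zeta^j)_j$ with $\kappa\ne0$. If $c(z)$ tends to zero, then so does this sequence, and hence $|\zeta|<1$.

Let $\chi_0$ be the product, with multiplicities, of those monic irreducible factors of $\chi$ over $\Rat$ whose roots all lie in the open unit disc. This polynomial is computable and independent of $z$. Since $\mu$ is rational, convergence is equivalent to $\mu\mid\chi_0$, that is, to $\chi_0\,c(z)=0$. The sequence $\chi_0\,c(z)$ is annihilated by $\chi$, so it vanishes if and only if its first $D$ terms do.

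These $D$ conditions are linear equations, with fixed rational coefficients, in the values $h(zz')$ for finitely many fixed words $z'$. For each such $z'$, the function sending $z$ to the name of $h(zz')$ has a regular graph, since it returns either the last track of $zz'$ or the name of $0$, according to a regular condition. The equations are therefore first-order definable using $\Add$, and Proposition~\ref{prop:fo} applies.
\end{proof}

\subsection{Checking bisimulations over weighted systems}
We can now prove our main result. Write $n_\Delta$ and $n_R$ for the numbers of states of the DFAs for $\Delta$ and $R$.

\begin{theorem}\label{thm:main}
Consider the problem of checking whether a given regular relation $R$ is a bisimulation on a given regular WTS $\sys$, with arbitrary branching and weight encoding.
\begin{enumerate}
\item[(i)] The problem is decidable for summable $\sys$, and in particular for all regular Markov chains and MDPs.
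\item[(ii)] For each fixed weight encoding, it is decidable for summable $\sys$ in time polynomial in the size of the input DFAs. If $R$ is an equivalence relation but not a bisimulation, the algorithm returns a violation whose words have length $O(n_\Delta n_R^2)$.
\item[(iii)] If $P\subseteq\Rat$, the problem is decidable without assuming summability.
\end{enumerate}
\end{theorem}
\begin{proof}
First check that $R\subseteq S\times S$ and that $R$ is reflexive on $S$, symmetric, and transitive. Each condition reduces to emptiness tests on products of at most three DFAs or their complements, which take polynomial time. Assume that all of them hold.

Define two relations on tuples $(s,s',a,t,t',p)$ by
\begin{align*}
G_1&:=R(s,s')\wedge R(t,t')\wedge\Delta(s,a,t',p),\\
G_2&:=R(s,s')\wedge R(t,t')\wedge\Delta(s',a,t',p).
\end{align*}
Each has a DFA with $O(n_\Delta n_R^2)$ states: run the three automata in parallel, let each idle once its tracks have ended, and check the padding. Put
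\[
g_i(s,s',a,t):=\sum_{t',p}\mathbf 1_{G_i}(s,s',a,t,t',p)\,\nu(p).
\]
Every weight has exactly one name. So if $(s,s')\in R$, $a\in A$, and $t\in S$, then $g_1$ and $g_2$ are the two sides of \eqref{eq:bisim}. On all other tuples both vanish. Hence the violations are exactly the tuples on which $g_1$ and $g_2$ differ.

For (i), Theorem~\ref{thm:linear} gives a representation of $\nu$, say of dimension $d$. Lemma~\ref{lem:basic}(a) gives representations of the two summands. Summability makes $g_1$ and $g_2$ finite everywhere, so Lemma~\ref{lem:sum} applies. We obtain a representation of $g_1-g_2$ of dimension $O(d\,n_\Delta n_R^2)$ and test it for zero by Lemma~\ref{lem:basic}(c).

For (ii), the representation of $\nu$ depends only on the weight encoding and is therefore fixed. All remaining steps take polynomial time. The length bound follows from Lemma~\ref{lem:basic}(c).

For (iii), use Lemma~\ref{lem:div} to compute the regular sets $J_i$ of tuples on which $g_i$ is infinite. If $J_1\ne J_2$, there is a violation. Otherwise $g_1$ and $g_2$ agree on $J_1$. Add the conjunct $(s,s',a,t)\notin J_1$ to both $G_i$. The resulting sums are finite everywhere, and we proceed as in (i).
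\end{proof}

Bounded branching implies summability, so part (i) contains the decidability statement of \cite[Theorem~4]{HLRM25}. The hypotheses on $\sys$ are promises, which the algorithms do not test. For rational weights, summability can itself be decided by Lemma~\ref{lem:div}.

\begin{example}
Consider an MDP with one action $a$, dyadic weights, and $q=3$. It has configurations $s,s'$ and terminal configurations $t_j:=\mathtt1^j$ for $j\ge1$. The nonzero weights are
\[
\delta(s,a,t_j)=3\cdot2^{-j},\quad\delta(s',a,t_1)=2,\quad\delta(s',a,t_2)=1.
\]
Let $R$ relate $s$ with $s'$, and $t_i$ with $t_j$ when $i-j$ is even. Both $s$ and $s'$ send mass $2$ to the odd class and mass $1$ to the even class, so $R$ is a bisimulation. The equalities fail if $s$ is restricted to any finite set of successors. Lemma~\ref{lem:sum} evaluates the two infinite sums exactly.
\end{example}

Theorem~\ref{thm:main} also extends the synthesis result \cite[Theorem~6]{HLRM25} from bounded to finite branching.

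\begin{theorem}
There is a procedure that, given a finitely branching regular WTS and a regular relation $E\subseteq S\times S$, outputs a non-bisimilar pair in $E$ or a regular bisimulation containing $E$. It terminates exactly when one of these exists.
\end{theorem}
\begin{proof}
We run two searches in parallel. One enumerates regular relations containing $E$ and applies Theorem~\ref{thm:main}. The other enumerates non-bisimilar pairs and tests them for membership in $E$. It uses the following rule, in the style of apartness \cite{GJ21}. Given $s,s',a$, let $X$ be the finite set of $a$-successors of $s$ or $s'$. Derive $(s,s')$ if some $Y\subseteq X$ satisfies $\delta(s,a,Y)\ne\delta(s',a,Y)$ and all pairs in $Y\times(X\setminus Y)$ have been derived. The set $X$ is computable and the inequality is decidable, so the derivable pairs can be enumerated.

No derivable pair lies in a bisimulation $R$. Indeed, by induction no premise of the rule lies in $R$. So $Y$ is the intersection of $X$ with a union of $R$-classes, and the inequality excludes $(s,s')\in R$.

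Conversely, let $R$ be the equivalence relation generated by the underivable pairs. Take an underivable pair $(s,s')$, an action $a$, and an $R$-class $C$, and put $Y:=X\cap C$. All pairs in $Y\times(X\setminus Y)$ lie outside $R$ and are thus derivable. Hence $\delta(s,a,C)=\delta(s',a,C)$. These equalities extend from the generating pairs to all of $R$, so $R$ is a bisimulation. Thus exactly the non-bisimilar pairs are derivable.
\end{proof}

\section{Extensions and limitations}
\subsection{Extensions}
Some common probabilities do not fit into any regular WTS. By Theorem~\ref{thm:linear}, $P$ lies in a finitely generated $\mathbb Z[1/m]$-module, where $m$ is a common denominator of the matrices. The intersection of this module with $\Rat q$ is finitely generated too. So no regular Markov chain or MDP contains all the probabilities $1/n$. Our check still applies if the weights are specified by linear representations.

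\begin{theorem}\label{thm:quotient}
Let $\sys$ be a summable WTS with $S$ and $A$ given by DFAs and $\delta(s,a,t)=f(s,a,t)/Z(s,a)$. Suppose that $f$ and $Z$ are given by rational linear representations, that $f$ vanishes outside $S\times A\times S$, and that $Z>0$ on $S\times A$. Then it is decidable in polynomial time whether a relation $R$ given by a DFA is a bisimulation.
\end{theorem}
\begin{proof}
Check as before that $R$ is an equivalence relation. Lemmas~\ref{lem:basic}(a) and~\ref{lem:sum} give a rational representation of $F(s,a,t):=\sum_{t'}\mathbf 1_R(t,t')f(s,a,t')$. Condition \eqref{eq:bisim} holds exactly when
\[
\mathbf 1_R(s,s')\bigl(F(s,a,t)Z(s',a)-F(s',a,t)Z(s,a)\bigr)
\]
is the zero function. Lemma~\ref{lem:basic} constructs a representation of this function and tests it.
\end{proof}

For instance, let $f$ be the indicator of a finitely branching regular transition relation. Let $Z(s,a)$ be the number of $a$-successors of $s$, or $1$ if there are none. Lemmas~\ref{lem:basic} and~\ref{lem:sum} give a representation of $Z$. Hence Theorem~\ref{thm:quotient} covers uniformly random choice among the enabled moves.

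\subsection{Limitations}
The main theorem of \cite{HLRM25} also provides a first-order sentence, whose construction depends on the branching bound. This dependence cannot be removed.

\begin{proposition}
No first-order sentence over $\delta,+,R$ expresses that $R$ is a bisimulation on all finite-state MDPs with $P=\Nat$.
\end{proposition}
\begin{proof}
Use one action, and let $R$ have the classes $\{s,s'\}$, $C$, and $C'$. Give $s$ exactly $m$ successors in $C$ and $m'$ in $C'$. Give $s'$ exactly $m'$ successors in $C$ and $m$ in $C'$. These four groups are disjoint and terminal, and all transitions have weight $1$. Then $R$ is a bisimulation if and only if $m=m'$. Duplicator wins the $k$-round Ehrenfeucht--Fra\"iss\'e game between the cases $(m,m')=(k,k)$ and $(k,k+1)$. She answers within the corresponding group, respecting equalities, and copies all other moves. So no sentence of quantifier rank $k$ separates the two cases.
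\end{proof}

Next, parts (i) and (iii) of Theorem~\ref{thm:main} cannot be extended to all regular WTSs.

\begin{proposition}
There are two regular WTSs presented by the same automata, and a regular relation that is a bisimulation on exactly one of them.
\end{proposition}
\begin{proof}
Let $\varphi:=(1+\sqrt5)/2$ and $\psi:=-1/\varphi$. In Fibonacci numeration, addition and $x\mapsto\lfloor\varphi x\rfloor$ have regular graphs \cite{Shallit22}. Hence the monoid $\{(x,y)\in\Nat^2:y\le\varphi x\}$ yields a weight encoding. Both $\nu(x,y):=x+y\varphi$ and $\nu'(x,y):=x+y\psi$ are additive, injective, and nonnegative on it.

The pair $p_j:=(F_{2j-1},F_{2j})$ of Fibonacci numbers has values $\varphi^{2j}$ and $\psi^{2j}$, and its name is a regular function of $t_j:=\mathtt1^{2j}$. Let $s$ move to $t_j$ with weight $p_j$ for all $j\ge1$, and let $s'$ do the same for all $j\ge2$. There are no other transitions. Let $R$ have the classes $\{s,s'\}$ and $\{t_j:j\ge1\}$. Under $\nu$, both masses are infinite, so $R$ is a bisimulation. Under $\nu'$, they are finite and differ by $\psi^2$.
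\end{proof}

Finally, Hong et al.\ \cite{HLRM25} propose approximate bisimulation as a direction for further work. An equivalence relation $R$ on an MDP is a transitive \emph{$\epsilon$-bisimulation} (cf.\ \cite{SBKPQ24}) if $|\delta(s,a,X)-\delta(s',a,X)|\le\epsilon q$ for all $(s,s')\in R$, all actions $a$, and all unions $X$ of $R$-classes.

\begin{proposition}
Fix a rational $\epsilon\in(0,\frac12]$. It is undecidable whether a regular equivalence relation is an $\epsilon$-bisimulation on a finitely branching regular MDP with dyadic weights.
\end{proposition}
\begin{proof}
Given a probabilistic finite automaton with transition probabilities in $\{0,\frac12,1\}$, it is undecidable whether some word $w$ has acceptance probability $\Pr(w)>\frac12$ \cite{GO10}. View this automaton as a DFA that reads $w$ together with a uniformly random coin sequence $r\in\{0,1\}^{|w|}$.

Write $\epsilon=b/q$ with positive integers $b,q$. Our MDP has one action and configurations $s_w,s'_w,\bot_w,t_{w,r}$. From $s_w$ it moves to each $t_{w,r}$ with weight $2b\cdot2^{-|w|}$, and to $\bot_w$ with weight $q-2b$. From $s'_w$ it moves to $\bot_w$ with weight $q$. All other configurations are terminal. For each $w$, the relation $R$ groups together $s_w$ and $s'_w$, then all $t_{w,r}$ with $(w,r)$ accepted, and finally $\bot_w$ with the remaining $t_{w,r}$.

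The MDP and $R$ are effectively regular under the encoding of Example~\ref{ex:dyadic}. The largest difference between the masses of $s_w$ and $s'_w$ on a union of classes is $2b\Pr(w)$. Hence $R$ is an $\epsilon$-bisimulation exactly when $\Pr(w)\le\frac12$ for all $w$.
\end{proof}

\section{Case studies}
We work through two models of unbounded branching by hand. We have not implemented the algorithms.

\paragraph{Dining cryptographers protocol}
An initial configuration is a vector $x\in\{0,1\}^n$ of secrets, with $n\ge3$. One action tosses all coins, moving to $(x,b)$ with weight $2^{-n}$ for each $b\in\{0,1\}^n$. From $(x,b)$, the only enabled action is the word $a$ of announcements $a_i=x_i\oplus b_i\oplus b_{i-1}$, with indices modulo $n$. It leads to a fixed terminal configuration with weight $1$. This is a regular MDP with dyadic weights.

Let $R$ relate secret vectors of equal length and parity, relate pairs $(x,b)$ with equal announcements, and relate the terminal configuration to itself. This relation is regular, so Theorem~\ref{thm:main} checks it for all $n$ by one zero test. The test succeeds: an announcement of length $n$ arises from exactly two coin vectors if it has the parity of $x$, and from none otherwise. Thus an outside observer learns only the parity of the secrets.

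\paragraph{Herman's ring}
In Herman's protocol \cite{Herman90}, a ring of odd size holds bits $x_1,\dots,x_n$, which are updated simultaneously. If $x_i=x_{i-1}$, process $i$ chooses $1$ with a fixed rational probability $p$, and $0$ otherwise. If not, it copies $x_{i-1}$. A weighted automaton computes the transition probability by guessing $x_n$, remembering the previous bit, and multiplying the local probabilities. So Theorem~\ref{thm:quotient} applies with $Z=1$.

Let $R$ identify each configuration with its bitwise complement. For $p=\frac12$, complementation is an automorphism and $R$ is a bisimulation. For $p\ne\frac12$ there is a violation, since $001$ and $110$ send masses $p$ and $1-p$ to the class $\{001,110\}$.

\section{Related work}
\paragraph{Bisimulation}
The closest works are \cite{HLRM25} and its conference version \cite{HLMR19}. The model, the checking problem, and the applications to anonymity and uniformity are due to them. Both assume bounded branching. The conference version constructs its first-order verification condition in polynomial time, whereas our polynomial bound covers deciding the condition. We are not aware of an earlier decision procedure for regular WTSs of unbounded branching.

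\paragraph{Weighted automata}
The zero test goes back to Sch\"utzenberger \cite{Sch61} and Tzeng \cite{Tzeng92}. Passing from a finite-dimensional space of residuals to a linear representation is also classical \cite{BR11}. Charlier, Rampersad, and Shallit \cite{CRS12} use linear representations to count solutions of first-order conditions on automatic sequences. Lemma~\ref{lem:sum} combines this technique with Abel summation. Equivalence of weighted automata has been used to verify anonymity of fixed protocol instances \cite{APEX12}, and recently to compare parameterized quantum circuits \cite{Chuklanov26}.

\paragraph{Regular encodings of numbers}
For natural numbers named in radix order, the value map is known to have a linear representation \cite{Rigo01}; see also \cite{CCS22,CCDO24}. That construction counts smaller names, and does not apply to general sets of real weights. Tsankov \cite{Tsankov11} used small sumsets to prove that $(\Rat,+)$ has no automatic presentation. He also observed that Freiman's lemma bounds the rank of an automatic torsion-free abelian group \cite[Remark~9]{Tsankov11}. Lemma~\ref{lem:dense} adapts this observation. The additional step in Theorem~\ref{thm:linear} is to pair each prefix with a dense one, so that finitely many spaces of Freiman maps contain all residuals.

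\section{Conclusion}
Regular bisimulations can be checked without any branching assumption, provided that the regular WTS is summable or has rational weights. For summable systems given by DFAs over a fixed weight encoding, the check takes polynomial time.

Our linearization of the weight encoding proceeds by enumeration, and we give no complexity bound when that encoding is part of the input. Finding such a bound is a natural next step. It would also be useful to combine the new check with the learning-based synthesis of \cite{HLRM25}, and to extend it to systems whose configurations are trees.

\end{document}
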